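\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\V}[1]{{\boldsymbol{#1}}}
\newcommand{\MAT}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\par\smallskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf
Robotic Valve Turning: The Exact Global Convergence Rate of Reaction Torque Feedback in the Quasi-Static Model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Kumar et al.\ recently proposed a haptic update law that aligns a rotating gripper with a valve using reaction torques. Their argument for uniform asymptotic stability assumes that the misalignment barely changes during a revolution. We remove this assumption and determine the exact convergence rate in the same frictionless, quasi-static model. For every constant positive admittance and every constant nonzero rotation speed, the tangent of the tilt decays exponentially, uniformly over all tilts below $90^\circ$. Its worst-case decay equals that of a damped linear oscillator up to a constant factor, which identifies the optimal constant admittance. For arbitrary rotation commands and admittances between two positive bounds, persistent excitation is necessary and sufficient for uniform exponential stability. Finally, if the gripper turns in one direction, may pause, and may schedule its admittance, a quarter turn is the smallest stroke that can reduce every misalignment by an arbitrarily large factor.
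\end{abstract}

\section{INTRODUCTION}

A robot that turns a valve about the wrong axis loads both the valve stem and its own wrist. These loads also reveal the error, so they can be used to correct it. Since a valve has limited travel, the designer needs to know how much correction each turn provides and which gain provides the most.

Xing et al.~\cite{Xing} combine passive and active compliance on a mobile manipulator and feed back the measured wrench. Golani et al.~\cite{Golani} give a quasi-static spring model that relates axial misalignment to the reaction torques. Kumar et al.~\cite{Kumar}, whose work is the closest to ours, build a haptic update law on this model and test it in simulation and on hardware. Their main theoretical claim is that the misalignment $\V n\in\mathbb R^2$ is uniformly asymptotically stable in the large when the gripper rotates at a constant speed $\omega$. They apply a criterion of Narendra and Annaswamy~\cite{NA} to $V=\|\V n\|^2/2$, treating $\V n$ as constant over a revolution. The resulting decrease of $V$, namely $\pi\|\V n\|^2/\omega$ per revolution, cannot hold in general, since it exceeds $V$ when $\omega<2\pi$. The invariance principle for periodic systems can recover the qualitative claim, but it gives no rate.

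Near alignment, the law reduces to the linear gradient flow of adaptive control. Morgan and Narendra~\cite{MN} and Anderson~\cite{Anderson} characterized the exponential stability of that flow by persistent excitation. Sondhi and Mitra~\cite{SM} bounded its rate, and Chitour et al.~\cite{CMP} found the order of the worst rate over a class of exciting signals. For the valve, these results describe only the linearization. Melis et al.~\cite{Melis} study a related nonlinear problem, attitude estimation from scalar measurements, and prove asymptotic stability almost globally or on explicit regions, depending on the sensors. We know of no earlier rate for the nonlinear valve system.

This work proves three results for the model of~\cite{Golani,Kumar}.
\begin{itemize}
\item At constant admittance and speed, the worst-case decay over the whole state space equals that of the linearization, up to a constant factor (Theorem~\ref{th:main}). This holds for every positive admittance, and the exponent cannot be improved.
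\item For arbitrary rotation commands and admittances between positive bounds, persistent excitation characterizes uniform global exponential stability and gives an explicit contraction factor (Theorem~\ref{th:pe}).
\item For one-way rotation with pauses and a scheduled admittance, a quarter turn is the exact threshold for arbitrarily strong correction (Theorem~\ref{th:quarter}).
\end{itemize}
The main difficulty is to show that large misalignments decay no more slowly than small ones. For this we use the auxiliary function method for bounding time averages and Lyapunov exponents~\cite{TGD,OG}, with a function built for this system and verified by hand. The proof of Theorem~\ref{th:pe} adapts the classical linear excitation argument.

Section~\ref{sec:metho} sets up the model, Section~\ref{sec:stab} contains the stability analysis, and Section~\ref{sec:quarter} treats limited strokes. Longer calculations are in the Appendix. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The word \emph{global} refers to all $\V n\in\mathbb R^2$, that is, to all tilts below $90^\circ$.

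\section{Methodology}
\label{sec:metho}

\subsection{Valve Interaction Model~\cite{Golani,Kumar}}

Let $\V x_V,\V y_V,\V z_V$ be the standard basis, with $\V z_V$ along the valve axis. For $\V n=(n_1,n_2)$ and $\sigma=\sqrt{1+\|\V n\|^2}$, the gripper frame is
\begin{equation}
\V z_G=\frac1\sigma\MAT{n_1\\n_2\\1},\ \
\V y_G=\frac{\V z_G\times\V x_V}{\|\V z_G\times\V x_V\|},\ \
\V x_G=\V y_G\times\V z_G .
\label{eq:frame}
\end{equation}
Thus $\|\V n\|$ is the tangent of the tilt. The rotation command $\theta$ and the valve angle $\alpha$ define the unit vectors
\[
\V u=\cos\theta\,\V x_G+\sin\theta\,\V y_G,\quad
\V v=\cos\alpha\,\V x_V+\sin\alpha\,\V y_V .
\]
Springs of stiffness $k$ join the finger contacts $\V c_G^\pm=\V p_G\pm r_G\V u$ to the valve contacts $\V c_V^\pm=\pm r_V\V v$. The valve has no friction or inertia. It rests at the minimizer of the strain energy $k\|\V p_G\|^2+k\|r_G\V u-r_V\V v\|^2$, which is
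\[
\V v=g(\V u+s\V z_V),\quad s=-\V u^\top\V z_V,\quad g=(1-s^2)^{-1/2}.
\]
The offset $\V p_G$ cancels from the reaction torque:
\begin{equation}
\V\tau_G=\sum_\pm \V c_G^\pm\times k(\V c_G^\pm-\V c_V^\pm)
=2kr_Gr_V\,gs\,\V z_V\times\V u .
\label{eq:torque}
\end{equation}

\subsection{Haptic Update Control Law}

The law of~\cite{Kumar}, with rotational admittance $\beta\ge0$, is
\begin{equation}
\dot{\V z}_G=-\beta\,\V\tau_G\times\V z_G .
\label{eq:law}
\end{equation}
We call $\kappa=2\beta kr_Gr_V$ the \emph{gain}, and allow it to depend on time and on the state. The coordinate equations printed in~\cite[eqs.~41--42]{Kumar} differ from~\eqref{eq:law} by a factor $\sigma$ (Appendix~\ref{app:polar}). To cover both versions of the system, our main theorem treats the two gains
\begin{equation}
\kappa=\kappa_0\qquad\text{and}\qquad\kappa=\kappa_0\sigma,
\label{eq:gains}
\end{equation}
where $\kappa_0>0$ is a constant.

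\subsection{Polar Form of the Closed Loop}

Define $a,b\in(-\pi/2,\pi/2)$ by $n_2=\tan a$ and $n_1=\tan b/\cos a$, and put $c=1/\sigma=\cos a\cos b$. Define $r\ge0$ and $\chi$ by
\[
(\cos a\sin b,\ \sin a)=r(\cos\chi,\ \sin\chi).
\]
As $\V n$ ranges over $\mathbb R^2$, this point ranges bijectively over the open unit disc, with $r^2=1-c^2$ and $\|\V n\|=r/c$. For $\V n\ne\V0$, let
\[
L=-\ln\|\V n\|,\ \ \psi=\theta-\chi,\ \ C=\cos\psi,\ \ S=|\sin\psi| .
\]
Appendix~\ref{app:polar} shows that $s=rC$ and that~\eqref{eq:law} gives
\begin{align}
\dot a&=-\kappa gs\cos a\sin\theta, & \dot b&=-\kappa gsc\cos\theta, \label{eq:ab}\\
\dot L&=\kappa gC^2, & \dot\chi&=-\kappa gCm, \label{eq:polar}
\end{align}
where
\begin{align}
m&=\cos\chi\sin\theta-c^2\sin\chi\cos\theta\nonumber\\
&=\sin\psi+r^2\sin\chi\cos\theta .
\label{eq:m}
\end{align}
The first form gives $|m|\le1$. Since $g=(S^2+c^2C^2)^{-1/2}$, we have $gS\le1$ and $gc\le1$. Using $g=gS^2+gC^2$ and $1-g^2S^2=g^2c^2C^2$, we obtain
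\begin{equation}
1\le g\le1+gC^2,\qquad 0\le1-gS\le cg .
\label{eq:g}
\end{equation}
By~\eqref{eq:polar}, $\|\V n\|$ never increases, so solutions exist for all future times. If $\kappa$ is locally integrable along a nonzero solution, then $L$ stays finite and the solution stays nonzero. We take $\chi$ continuous along it.

\section{Stability Analysis}
\label{sec:stab}

Let $\theta=\omega t$. The symmetry $(n_2,\theta)\mapsto(-n_2,-\theta)$ allows us to assume $\omega>0$. Let $\V\eta$ be $\V n$ rotated through $-\theta$. For either gain in~\eqref{eq:gains}, eq.~\eqref{eq:lin} of Appendix~\ref{app:polar} gives
\begin{equation}
\dot{\V\eta}=A\V\eta+O(\|\V\eta\|^3),\qquad A=\MAT{-\kappa_0&\omega\\-\omega&0},
\label{eq:eta}
\end{equation}
uniformly in $t$ on bounded sets. The linear part is the classical damped oscillator, whose decay exponent is
\begin{equation}
\mu=\begin{cases}
\kappa_0/2, & \kappa_0\le2\omega,\\[2pt]
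\dfrac{2\omega^2}{\kappa_0+\sqrt{\kappa_0^2-4\omega^2}}, & \kappa_0>2\omega .
\end{cases}
\label{eq:mu}
\end{equation}
Put $h(t)=e^{-\mu t}$ if $\kappa_0\ne2\omega$, and $h(t)=(1+\omega t)e^{-\omega t}$ if $\kappa_0=2\omega$. By the Jordan form of $A$, the ratio $\|e^{At}\|/h(t)$ lies between two positive constants for $t\ge0$. We measure the nonlinear system by its worst-case contraction
\[
M(t)=\sup_{t_0\ge0,\ \V n(t_0)\in\mathbb R^2\setminus\{\V0\}}\frac{\|\V n(t_0+t)\|}{\|\V n(t_0)\|}.
\]

\begin{theorem}
\label{th:main}
Let $\kappa_0,\omega>0$, let $\theta=\omega t$, and let $\kappa$ be either gain in~\eqref{eq:gains}. There is a constant $K$, depending only on $\kappa_0/\omega$, such that
\begin{equation}
\|e^{At}\|\le M(t)\le K\|e^{At}\|\qquad\text{for all }t\ge0 .
\label{eq:main}
\end{equation}
Hence $\V n=\V0$ is uniformly globally exponentially stable, and the worst-case decay is $h(t)$ up to constant factors.
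\end{theorem}

By~\eqref{eq:mu}, no constant admittance has an exponent above $\omega$, and this value is attained only at
\begin{equation}
\beta^*=\frac{\omega}{kr_Gr_V}.
\label{eq:beta}
\end{equation}
A larger admittance slows the correction, with $\mu\sim\omega^2/\kappa_0$ as $\kappa_0\to\infty$.

We first prove exponential decay at some rate, for general commands. We then show that large misalignments decay with an exponent above $\mu$, and finally combine the two estimates.

\subsection{Persistent Excitation}

A measurable command $\theta$ is \emph{persistently exciting} if there are $T,p>0$ such that
\begin{equation}
\int_t^{t+T}\cos^2(\theta(\tau)-\phi)\,d\tau\ge p\quad\forall\,t\ge0,\ \phi\in\mathbb R .
\label{eq:pe}
\end{equation}

\begin{theorem}
\label{th:pe}
Let $\theta$ be measurable. Let $\kappa(\V n,t)$ be measurable in $t$ and locally Lipschitz in $\V n$ uniformly in $t$, with $0<\kappa_-\le\kappa\le\kappa_+<\infty$.

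\noindent(i) If~\eqref{eq:pe} holds, then every solution satisfies
\begin{equation}
\|\V n(t+T)\|\le e^{-\delta}\|\V n(t)\|,\quad
\delta=\frac{p\,\kappa_-}{2(1+\kappa_+T)^2},
\label{eq:delta}
\end{equation}
so $\V n=\V0$ is uniformly globally exponentially stable.

\noindent(ii) If $\theta$ is not persistently exciting, then $\V n=\V0$ is not uniformly asymptotically stable, even locally.
\end{theorem}

\pf (i) Take a nonzero solution and let $\Delta=L(t+T)-L(t)$. Integrals below are over $[t,t+T]$. By~\eqref{eq:polar} and~\eqref{eq:g},
\[
\int C^2\le\frac{\Delta}{\kappa_-},\qquad
\dot\chi^2\le\kappa g\dot L\le(\kappa_++\dot L)\dot L .
\]
The Cauchy--Schwarz inequality gives $(\int|\dot\chi|)^2\le\Delta(\kappa_+T+\Delta)$. Also
\[
|\cos(\theta(\tau)-\chi(t))|\le|C(\tau)|+|\chi(\tau)-\chi(t)| .
\]
Taking $\phi=\chi(t)$ in~\eqref{eq:pe}, we get
\[
p\le2\Delta/\kappa_-+2T\Delta(\kappa_+T+\Delta).
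\]
If $\Delta\le1$, this implies $p\kappa_-\le2\Delta(1+\kappa_+T)^2$, that is, $\Delta\ge\delta$. If $\Delta>1$, the same conclusion holds because $p\le T$ forces $\delta<1$.

(ii) Suppose the origin is uniformly asymptotically stable. Then there are $\ell,T>0$ such that $\|\V n(t)\|=\ell$ implies $\|\V n(t+T)\|\le\ell/2$, for every $t\ge0$. For any $p>0$, choose $t$ and $\phi$ that violate~\eqref{eq:pe}, and start with $\|\V n(t)\|=\ell$ and $\chi(t)=\phi$. Along this solution $\kappa g\le\Lambda:=\kappa_+\sqrt{1+\ell^2}$, so
\[
|\dot\chi|\le\Lambda\big(|\cos(\theta-\phi)|+|\chi-\phi|\big).
\]
Gr\"onwall's inequality gives $|\chi-\phi|\le\Lambda e^{\Lambda T}\sqrt{pT}$ on $[t,t+T]$. Hence
\[
\ln2\le\Delta\le\Lambda\int C^2\le2\Lambda p\,(1+\Lambda^2T^2e^{2\Lambda T}),
\]
which is false for small $p$. \done

The command $\theta=\omega t$ satisfies~\eqref{eq:pe} with $T=\pi/\omega$ and $p=T/2$. For constant admittance,~\eqref{eq:delta} therefore supplies the integral decrease of $V$ sought in~\cite{Kumar}, with $\gamma(\|\V n\|)=\frac12(1-e^{-2\delta})\|\V n\|^2$. Every continuous, nonconstant periodic command also satisfies~\eqref{eq:pe}. Rocking the gripper through an arbitrarily small angle is thus enough for global exponential alignment.

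\subsection{Large Misalignments}

For the rest of this section, we rescale time so that $\omega=1$. For a number $\rho\ge0$ and a $\pi$-periodic function $w(\psi)$ with mean $\bar w$, define
\begin{equation}
X=C(\rho C-w\sin\psi)-|C|\sqrt{\rho^2+w^2}.
\label{eq:X}
\end{equation}
The Cauchy--Schwarz inequality gives $X\le0$. The following lemma is proved in Appendix~\ref{app:weight}.

\begin{lemma}
\label{lem:weight}
There is a bounded, piecewise continuous, $\pi$-periodic function $w$ with $w\ge-\frac12$ and $\bar w>\frac34$ such that, for $\rho=1$ and all $\psi$,
\begin{equation}
2C^2+X\ge\left(w+\tfrac14\right)S .
\label{eq:weight}
\end{equation}
\end{lemma}

\begin{lemma}
\label{lem:far}
Under the assumptions of Theorem~\ref{th:main}, with $\omega=1$, there are $R\ge1$, $K_1>0$ and $\mu'>\mu$, depending only on $\kappa_0$, such that
\[
\|\V n(t_0+t)\|\le K_1e^{-\mu't}\|\V n(t_0)\|
\]
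whenever $\|\V n\|\ge R$ on $[t_0,t_0+t]$.
\end{lemma}

\pf The rate $\dot L$ vanishes whenever $C=0$. We add to $L$ a bounded function so that the sum grows at every instant.

\noindent\textit{Step 1: the auxiliary function.} We use one of two choices:
\begin{itemize}
\item[(A)] $\rho=1$ and $w$ from Lemma~\ref{lem:weight}, if $\kappa=\kappa_0\le8$;
\item[(B)] $\rho=0$ and $w=|C|-C\sin\psi$, if $\kappa=\kappa_0>8$ or $\kappa=\kappa_0\sigma$.
\end{itemize}
For $0<\epsilon<1$, let
\[
U=-\int_0^\psi(w-\bar w)+\bar w\,a\sin b+\rho\ln(\cos a+\epsilon).
\]
For fixed $\epsilon$, the function $U$ is bounded. Along a solution it is locally Lipschitz in $t$. The chain rule holds almost everywhere, because $\dot\psi=0$ at almost every time at which $\psi$ is a jump point of $w$.

Assume $\|\V n\|\ge1$, so that $r\ge\frac12$. Write $\mathcal E$ for any quantity with
\begin{equation}
|\mathcal E|\le K_0(\sqrt c+\epsilon)(1+\dot L),
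\label{eq:err}
\end{equation}
where $K_0$ depends only on $\kappa_0$. For both gains,~\eqref{eq:g} gives $\kappa_0g\le\kappa_0+\dot L$. If $\kappa=\kappa_0$, it follows that $\kappa g|C|c$, $\kappa g|C|\epsilon$ and $1-gS$ are all of type $\mathcal E$. If $\kappa=\kappa_0/c$, we need this only for the first quantity, and indeed
\[
\kappa g|C|c\le\frac{\sqrt c}{2}\,\kappa_0g\Big(1+\frac{C^2}{c}\Big)\le\sqrt c\,(\kappa_0+\dot L).
\]

\noindent\textit{Step 2: its derivative.} Put $m_0=\cos\chi\sin\theta$, $m_1=\sin\chi\sin\theta$ and $\zeta=\cos a/(\cos a+\epsilon)$. From~\eqref{eq:ab}--\eqref{eq:m} and $r^2=1-c^2$,
\begin{align*}
\dot\chi&=-\kappa gCm_0+\mathcal E,\\
\tfrac{d}{dt}(a\sin b)&=-\kappa gCm_0+\mathcal E,\\
\tfrac{d}{dt}\ln(\cos a+\epsilon)&=\kappa gC\zeta m_1+\mathcal E .
\end{align*}
Each of these errors is at most a constant times $\kappa g|C|c$. Since $\dot\psi=1-\dot\chi$,
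\begin{equation}
\dot U=\bar w-w+\kappa gC(\rho\zeta m_1-wm_0)+\mathcal E .
\label{eq:Udot}
\end{equation}
The identities $2m_0=\sin\psi+\sin(\theta+\chi)$ and $2m_1=C-\cos(\theta+\chi)$ imply
\[
2C(\rho m_1-wm_0)\ge X .
\]
In case (B), this applies to~\eqref{eq:Udot} directly. In case (A), write
\[
\zeta m_1-wm_0=\zeta(m_1-wm_0)-(1-\zeta)wm_0 .
\]
Here $(1-\zeta)|m_0|\le2\epsilon$, because $|m_0|\le\cos a/r$. Also $\zeta X\ge X$. In both cases, for each fixed $\lambda\in(0,2)$,
\begin{equation}
\dot L+\lambda\dot U\ge\lambda(\bar w-w)+\frac{\kappa g}{2}(2C^2+\lambda X)+\mathcal E .
\label{eq:key}
\end{equation}

\noindent\textit{Step 3: the choice of $\lambda$.} We bound the right side of~\eqref{eq:key} below by $\mu_1+\mathcal E$, where $\mu_1>\mu$ does not depend on $\epsilon$.

In case (A) with $\kappa_0\le2$, take $\lambda=\kappa_0/2$. Then $\lambda X\ge X$. Using~\eqref{eq:weight} and $gS=1+\mathcal E$, we may take
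\[
\mu_1=\tfrac{\kappa_0}{2}\left(\bar w+\tfrac14\right)>\tfrac{\kappa_0}{2}=\mu .
\]

In case (A) with $2<\kappa_0\le8$, take $\lambda=1$. The same two facts give the lower bound
\[
\bar w+\tfrac14+\left(\tfrac{\kappa_0}{2}-1\right)\left(w+\tfrac14\right)+\mathcal E .
\]
Since $w\ge-\frac12$, we may take
\[
\mu_1=\bar w+\frac14-\frac{\kappa_0-2}{8}>\frac{10-\kappa_0}{8}\ge\frac{2}{\kappa_0}\ge\mu .
\]

In case (B), we have $0\le w\le2|C|$, $\bar w=2/\pi$ and $X=-C^4\ge-C^2$. Apart from $\mathcal E$, the right side of~\eqref{eq:key} is at least
\[
\frac{2\lambda}{\pi}-2\lambda|C|+\frac{\kappa(2-\lambda)}{2}C^2
\ge\frac{2\lambda}{\pi}-\frac{2\lambda^2}{(2-\lambda)\kappa}.
\]
If $\kappa=\kappa_0>8$, take $\lambda=1$ and $\mu_1=\frac2\pi-\frac14>\frac14>\mu$. If $\kappa=\kappa_0\sigma$, take $\lambda=\frac95$. The bound then tends to $18/(5\pi)>1.14$ as $\|\V n\|\to\infty$, so for large $R$ we may take $\mu_1=1.1>1\ge\mu$.

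\noindent\textit{Step 4: integration.} Choose $\nu>0$ so small that $\mu':=(\mu_1-\nu)/(1+\nu)>\mu$. Then fix $\epsilon$ small and $R$ large, so that $K_0(\sqrt c+\epsilon)\le\nu$ when $\|\V n\|\ge R$. In this region,
\[
(1+\nu)\dot L+\lambda\dot U\ge\mu_1-\nu
\]
almost everywhere. Integrating gives $L(t_0+t)-L(t_0)\ge\mu't-4\sup|U|$, which is the claim. \done

\subsection{Proof of Theorem~\ref{th:main}}

In the coordinates $\V\eta$, the derivative of the flow map at the origin is $e^{At}$. Since $\|\V\eta\|=\|\V n\|$, letting $\V n(t_0)\to\V0$ proves the lower bound in~\eqref{eq:main}.

For the upper bound, take $R$ from Lemma~\ref{lem:far} and write $N(t)=\|\V n(t_0+t)\|$. All constants below depend only on $\kappa_0$.

Suppose first that $N(0)\le R$. Along the solution, $\kappa_0\le\kappa\le\kappa_0\sqrt{1+R^2}$. Theorem~\ref{th:pe}(i), with $T=\pi$ and $p=\pi/2$, gives
\begin{equation}
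N(t)\le Re^{\delta}e^{-\delta t/\pi}.
\label{eq:rough}
\end{equation}
Apply variation of constants to~\eqref{eq:eta} and use $h(t-\tau)h(\tau)\le(1+\tau)h(t)$ for $0\le\tau\le t$. This yields
\[
\frac{N(t)}{h(t)}\le K_2N(0)+K_2\int_0^t(1+\tau)N(\tau)^2\,\frac{N(\tau)}{h(\tau)}\,d\tau .
\]
By~\eqref{eq:rough}, $\int_0^\infty(1+\tau)N(\tau)^2d\tau$ is bounded independently of the solution. Gr\"onwall's inequality then gives $N(t)\le K_3h(t)N(0)$.

Now suppose that $N(0)>R$. By Lemma~\ref{lem:far}, $N$ first reaches $R$ at a finite time $t_1$, and $N(t)\le K_1h(t)N(0)$ for $t\le t_1$. For $t>t_1$,
\[
N(t)\le K_3h(t-t_1)K_1e^{-\mu t_1}N(0)\le K_1K_3h(t)N(0).
\]
Since $h(t)$ is at most a constant times $\|e^{At}\|$, the upper bound follows. Undoing the time scaling replaces $\kappa_0$ by $\kappa_0/\omega$ in the constants. \done

\section{Alignment within a Quarter Turn}
\label{sec:quarter}

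Many valves cannot rotate indefinitely, and Kumar et al.\ suggest varying the admittance as a next step~\cite{Kumar}. The next theorem finds the one-way stroke that any such scheme needs. The schedule in part (ii) is a nonlinear version of the successive projections of Kaczmarz~\cite{Kaczmarz}.

\begin{theorem}
\label{th:quarter}
Consider the system~\eqref{eq:law}.

\noindent(i) Fix $\theta(0)$, $\ell>0$ and $0\le\Theta<\pi/2$. There is an initial state with $\|\V n(0)\|=\ell$ such that
\[
\|\V n(t)\|\ge\ell\left(\cos\Theta-(1-\cos\Theta)\ell^2\right)\quad\forall\,t\ge0,
\]
for every locally integrable $\kappa(t)\ge0$ and every absolutely continuous, nondecreasing command with $\theta(t)\le\theta(0)+\Theta$.

\noindent(ii) Hold $\theta=-\pi/2$ for a time $T$ with $\kappa=\kappa_0$, turn to $\theta=0$ with $\kappa=0$, and hold there for a time $T$ with $\kappa=\kappa_0$. For every initial state, the final state satisfies
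\[
\|\V n\|\le e^{1/2}e^{-\kappa_0T}\|\V n(0)\| .
\]
\end{theorem}

The initial state in (i) does not depend on the signals $\kappa$ and $\theta$, apart from $\theta(0)$. The bound therefore also applies when feedback generates them.

\pf (i) Let $r_0^2=\ell^2/(1+\ell^2)$. We may assume $r_0^2<\cos\Theta$, since otherwise the bound is not positive. Choose $\chi(0)=\theta(0)-\pi/2$ and put $\varphi=\psi-\pi/2$, so that $\varphi(0)=0$. By~\eqref{eq:polar} and~\eqref{eq:m},
\[
\dot L=\kappa g\sin^2\varphi,\quad\dot\chi=\kappa gm\sin\varphi,\quad m\ge\cos\varphi-r_0^2 .
\]
While $|\varphi|<\arccos r_0^2$, we have $m>0$. On that time interval, $\dot\varphi=\dot\theta-\dot\chi\ge0$ wherever $\varphi<0$, so $\varphi$ stays nonnegative. Hence $\dot\chi\ge0$ and
\[
0\le\varphi\le\Theta-\chi+\chi(0)\le\Theta<\arccos r_0^2 .
\]
By continuity, these inequalities hold for all time. The function $f(x)=\sin x/(\cos x-r_0^2)$ increases on $[0,\Theta]$, so $\dot L\le f(\Theta-\chi+\chi(0))\dot\chi$. Therefore
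\[
L(t)-L(0)\le\int_0^\Theta f=\ln\frac{1-r_0^2}{\cos\Theta-r_0^2},
\]
which is the stated bound.

(ii) During the first hold,~\eqref{eq:ab} reads $\dot a=-\kappa_0\sin a$ and $\dot b=0$. Thus $|n_1|$ does not increase, and $\dot n_2=-\kappa_0n_2/\cos a$, so $|n_2|$ is multiplied by at most $e^{-\kappa_0T}$. Moreover $\tan(a/2)$ is multiplied by exactly $e^{-\kappa_0T}$, so $\cos a\ge\tanh(\kappa_0T)$ at the end of this hold.

The state is constant during the turn. During the second hold, $\dot a=0$ and $\dot n_1=-\kappa_0g\,n_1\cos^2a$. So $|n_1|$ is multiplied by at most $\exp(-x\tanh^2x)$, where $x=\kappa_0T$. Finally, $x\tanh^2x\ge x-\frac12$, because $\cosh^2x\ge1+x^2\ge2x$. \done

The schedule in (ii) is optimal up to the factor $e^{1/2}$ among preplanned signals $\theta(t)$ and $\kappa(t)\ge0$ with the same total gain $\int\kappa\,dt=2\kappa_0T$. Indeed, by~\eqref{eq:lin} and Liouville's formula, the derivative of any such flow at the origin has determinant $e^{-2\kappa_0T}$. Its norm is therefore at least $e^{-\kappa_0T}$.

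\section{CONCLUSIONS}

In the quasi-static model at constant nonzero speed, the haptic update law of~\cite{Kumar} is uniformly globally exponentially stable for every constant positive admittance. Its exact exponent is~\eqref{eq:mu}, and the best constant admittance is~\eqref{eq:beta}. We also characterized the stabilizing rotation commands for admittances between positive bounds, and showed that a quarter turn is the threshold for one-way strokes. These results are analytical and have not been tested on hardware. The best constant $K$ in Theorem~\ref{th:main} remains open, as do the effects of valve friction and sensor bias.

\appendix

\subsection{Derivation of the Closed-Loop Equations}
\label{app:polar}

In terms of $a$ and $b$, the frame~\eqref{eq:frame} is
\begin{align*}
\V x_G&=(\cos b,\ -\sin a\sin b,\ -\cos a\sin b),\\
\V y_G&=(0,\ \cos a,\ -\sin a),\\
\V z_G&=(\sin b,\ \sin a\cos b,\ \cos a\cos b).
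\end{align*}
With $\xi_1=\cos a\sin b$ and $\xi_2=\sin a$, we get $s=\xi_1\cos\theta+\xi_2\sin\theta=rC$. Since $(\V z_V\times\V u)\times\V z_G=c\V u$, eqs.~\eqref{eq:torque} and~\eqref{eq:law} give
\begin{equation}
\dot{\V z}_G=-\kappa gsc\,\V u .
\label{eq:zdot}
\end{equation}
Comparing with $\dot{\V z}_G=\dot b\,\V x_G+\dot a\cos b\,\V y_G$ proves~\eqref{eq:ab}. The third component of~\eqref{eq:zdot} is $\dot c=\kappa gs^2c$, so $\dot L=\dot c/(cr^2)=\kappa gC^2$. Next,~\eqref{eq:ab} gives
\begin{align*}
\dot\xi_1&=-\kappa gs\,(c^2\cos\theta-\xi_1\xi_2\sin\theta),\\
\dot\xi_2&=-\kappa gs\,(1-\xi_2^2)\sin\theta .
\end{align*}
Substituting into $r^2\dot\chi=\xi_1\dot\xi_2-\xi_2\dot\xi_1$ completes~\eqref{eq:polar}.

The first two components of $\V u$ form the vector
\[
\bar{\V u}=\frac{1}{\sigma\sqrt{1+n_2^2}}\MAT{(1+n_2^2)\cos\theta\\ \sigma\sin\theta-n_1n_2\cos\theta}.
\]
We have $g=1/\|\bar{\V u}\|$, and $\V u\perp\V z_G$ gives $s=\bar{\V u}^\top\V n$. Hence~\eqref{eq:zdot} is equivalent to
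\begin{equation}
\dot{\V n}=-\kappa g\,(\mathbf I+\V n\V n^\top)\,\bar{\V u}\bar{\V u}^\top\V n .
\label{eq:ndot}
\end{equation}
The factor multiplying $\kappa$ is smooth in $(\V n,\theta)$. With $\V e=(\cos\theta,\sin\theta)$, we have $\bar{\V u}=\V e+O(\|\V n\|^2)$, so
\begin{equation}
\dot{\V n}=-\kappa\left(\V e\V e^\top\V n+O(\|\V n\|^3)\right),
\label{eq:lin}
\end{equation}
uniformly in $\theta$ on bounded sets of states.

The right sides of~\cite[eqs.~41--42]{Kumar} equal $\sigma$ times that of~\eqref{eq:ndot}. For example, at $n_2=\theta=0$, eq.~\eqref{eq:ndot} gives $\dot n_1=-\kappa n_1\sqrt{1+n_1^2}$, while the printed equation gives $-\kappa n_1(1+n_1^2)$. The printed system is therefore~\eqref{eq:law} with the second gain in~\eqref{eq:gains}.

\subsection{Proof of Lemma~\ref{lem:weight}}
\label{app:weight}

Put $q=|C|$, so that $q^2+S^2=1$. Define
\[
w=\begin{cases}
2-\frac{75}{32}S, & 0\le\psi<\pi/2,\\[2pt]
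-\frac12, & \pi/2\le\psi<2\pi/3,\\[2pt]
\frac83(2q-1), & 2\pi/3\le\psi<\pi,
\end{cases}
\]
and extend it with period $\pi$. Then $w\ge-\frac12$, and
\begin{align*}
\pi\left(\bar w-\tfrac34\right)&=\frac{8}{\sqrt3}-\frac{75}{32}-\frac{13\pi}{18}\\
&>4.618-2.344-2.269>0 .
\end{align*}
Both sides of~\eqref{eq:weight} are $\pi$-periodic, so it suffices to check the three intervals.

\noindent(i) On $[0,\pi/2)$ we have $C\sin\psi=qS$. With $D=3-\frac94S$, inequality~\eqref{eq:weight} reads
\[
D-\tfrac{21}{32}S^2\ge q\left(wS+\sqrt{1+w^2}\right).
\]
Since $\sqrt{1+w^2}\le1+w^2/2$, the bracket is at most
\[
3-\tfrac{43}{16}S+\tfrac{825}{2048}S^2\le D .
\]
It remains to show $D(1-q)\ge\frac{21}{32}(1-q^2)$. This follows from $D\ge\frac{21}{32}(1+q)$, which is the inequality $72S+21q\le75$. The latter holds because $72^2+21^2=75^2$.

On the other two intervals $C\sin\psi=-qS$, and~\eqref{eq:weight} reads $Q\ge0$, where
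\[
Q=3q^2-S\left(\tfrac14+w(1-q)\right)-q\sqrt{1+w^2}.
\]

\noindent(ii) On $[\pi/2,2\pi/3)$ we have $q\le\frac12$ and $S\ge0.85$. Using $\sqrt5/2\le1.125$,
\[
Q=3q^2-\tfrac{\sqrt5}{2}q+\tfrac S4(1-2q)\ge3q^2-1.55q+0.2125 .
\]
This quadratic is positive, since its discriminant is $2.4025-2.55<0$.

\noindent(iii) On $[2\pi/3,\pi)$ put $x=2q-1\in[0,1]$ and $y=1+\frac32x$. Then $w=\frac83x\ge0$. We use
\[
S\le\frac{5-3q}{4}=\frac{7-3x}{8},\qquad
\sqrt{1+w^2}\le\frac{1+w^2+y^2}{2y}.
\]
These bounds give
\begin{align*}
Q\ge{}&\frac{51+41x+232x^2-48x^3}{96}\\
&-\frac{(1+x)\left(2+3x+\frac{337}{36}x^2\right)}{2(2+3x)} .
\end{align*}
Clearing denominators,
\begin{align*}
288(2+3x)Q\ge{}&18-15x-19x^2+452x^3-432x^4\\
={}&432x^3(1-x)+20x(1-x)^2\\
&+(21x^2-35x+18).
\end{align*}
The first two terms are nonnegative on $[0,1]$. The last is positive, since $35^2<4\cdot21\cdot18$. \done

\end{document}
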